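Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# COMPUTING AN EIGENVECTOR OF A REAL CUBIC FORM TO HIGH ACCURACY IS COMPLETE FOR PPA ∩ PLS

**Abstract.** The gradient of a real form of odd degree has an eigenvector for two unrelated reasons: an extremum principle and a parity count. We show that together they determine the difficulty of finding one. For every fixed odd degree $d\ge3$, with the dimension part of the input and the tolerance written in binary, finding any vector with small eigenvector residual is complete for PPA ∩ PLS. The hard instances have even dimension. In odd dimension the problem lies in CLS.

Let $f$ be a form of degree $d$ on $\mathbb R^n$ with rational coefficients, and put $F=\operatorname{grad}f$. We call $z\ne0$ an *$\varepsilon$-eigenvector* if, for some real $\lambda$,

$$|Fz-\lambda z|\le\varepsilon|z|^{d-1}.$$

For $\varepsilon=0$ these are the real eigenvectors of the symmetric tensor of $f$ [2]. They exist because $f$ has an extremum on the sphere. This is the principle by which Rubinov [1] solves equations with potential operators. For odd $d$ there is a second reason: generically the number of complex eigenlines is $((d-1)^n-1)/(d-2)$, which is odd [3].

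Denote by $E_d$ the problem of finding a rational $\varepsilon$-eigenvector, given the coefficients of $f$ and a rational $\varepsilon>0$ in binary. Some neighbouring cases are well understood.

1. For $d=2$ this is the symmetric matrix eigenproblem, which is solvable in polynomial time.
2. If the coefficients and $1/\varepsilon$ are polynomially bounded, successive approximations of gradient or power type (cf. [4]) take polynomial time.
3. For $d=3$, deciding whether a prescribed number is an eigenvalue is NP-hard [5]. This does not bear on $E_3$, where every eigenvector is accepted.

Recall that PLS is the class of search problems reducible to finding a local optimum in a finite, succinctly described landscape [6]. The class PPA corresponds to finding a second endpoint in a succinct graph of degree at most two, and PPAD is its directed version [7]. By [8], PPAD ∩ PLS equals the class CLS.

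**Theorem 1.** *For every fixed odd $d\ge3$, the problem $E_d$ is complete for* PPA ∩ PLS *under polynomial-time many-one reductions. This remains true when $n$ is restricted to even values.*

**Theorem 1′** (cf. [10]). *For odd $n$, the problem $E_d$ belongs to* CLS.

We state one consequence, for an equation of the type $x=\lambda BB^*Fx$ treated in Theorem 5 of [1]. Write $x^{(2)}$ for the coordinatewise square of $x$.

**Theorem 2.** *The following problem is complete for* PPA ∩ PLS: *given a rational matrix $B$ and $\varepsilon>0$ in binary, find $z\ne0$ and $\lambda$ with $|B^*(Bz)^{(2)}-\lambda z|\le\varepsilon|z|^2$.*

The closest earlier results concern other domains. Finding Karush–Kuhn–Tucker points on a cube is CLS-complete [8], even for quadratic polynomials [9]. Finding stationary points of bounded smooth functions on the plane, given by Turing machines, is PLS-complete [11]. For polynomials on the whole space, where existence is not guaranteed, NP-hardness results are in [12]. The complete problems for PPA ∩ PLS known to us [13, 14] have circuits in their input, whereas the input of $E_3$ is a list of coefficients. In the oracle model this class differs from CLS [15].

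Throughout, a positive number is *moderate* if it lies between $2^{-p}$ and $2^p$, where $p$ is polynomial in the input size. Constants in $O(\cdot)$ are moderate. They may depend on objects already constructed, but not on the parameters being chosen, unless a subscript says so. A "small" or "large" parameter only has to beat such constants by a fixed power, so it can be taken moderate.

*Proof of the memberships in Theorems 1 and 1′.* For PLS, take as states the points of $h\mathbb Z^n$ within $h\sqrt n$ of the unit sphere, with cost $f$. The neighbour of a state is obtained by a short gradient step on the sphere, followed by rounding. Unless the state is an $\varepsilon$-eigenvector, the cost falls by $\varepsilon^2/O(1)-O(h)$, which is positive for small $h$.

By [10, Theorem 4], finding an approximate zero of a polynomially computable and polynomially continuous tangent field on an even-dimensional sphere is in PPAD, the dimension being part of the input. Applied to $Fz-\langle Fz,z\rangle z$, this gives Theorem 1′.

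For PPA we use Sperner's argument on a projective space (cf. [16]). For odd $d$ the map $\Psi(z,\lambda)=(1-|\lambda|)Fz-\lambda z$ is even on the boundary of $[-1,1]^{n+1}$. Give this boundary the Kuhn triangulation of step $h$, where $1/h$ is an integer. Label a vertex by the least $i$ with $\Psi_i>0$, or by $n+1$ if there is none. Identify antipodal simplices, and join two $n$-simplices when they share a facet labelled $1,\dots,n$. This graph has degree at most two, and its endpoints are the fully labelled simplices.

On the face $\lambda=-1$ we have $\Psi=z$. Labels there do not increase along the chain of vertices of a simplex, so exactly one simplex is fully labelled, namely $0,he_n,he_n+he_{n-1},\dots$. Any other endpoint lies in a face $|z|_\infty=1$. On it each $\Psi_i$ takes a positive and a nonpositive value, so $\Psi=O(h)$. Hence $1-|\lambda|\ge1/O(1)$, and $z$ is an $O(h)$-eigenvector. ∎

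The rest of the paper proves hardness. Fix one instance of each of two problems.

*Iter* (PLS-complete; see [8, 11]). A circuit computes a self-map $S$ of $\{0,\dots,L-1\}$. Call $v$ active if $S(v)>v$. Given that $0$ is active, find an active $v$ for which $S(v)$ is inactive.

*Tucker* (PPA-complete [17]). A circuit labels the vertices of a square grid by $\pm1,\pm2$, and antipodal boundary vertices have opposite labels. Find two vertices of one cell with opposite labels.

A *solution* will mean a solution of either instance. Call a function on a manifold *hard* if, for some moderate tolerance, a solution can be computed in polynomial time from any point at which the norm of the gradient is below the tolerance. Points are given to polynomially many digits. Our polynomials will have polynomially many variables, and real coefficients of size $O(1)$ that are computable in polynomial time.

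It suffices to construct a cubic form, in an even number of variables, that is hard on the unit sphere. Indeed, every problem in PPA ∩ PLS reduces both to Iter and to Tucker. Hardness on the sphere survives fine rounding of the coefficients and multiplication by $|z|^{d-3}$.

The critical points of our form will lie near one great circle and near several manifolds of Euler characteristic zero. Lemmas 1–5 supply the local structure along the circle. Lemmas 6 and 7 supply hard functions for the other manifolds. Lemmas 8 and 9 show that nothing else occurs.

Let $\rho(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. A function on a torus of fixed dimension is *feasible* if it is computable in time polynomial in the input size and the number of digits, and if the function, its gradient and the Lipschitz constant of its gradient are $O(1)$. A function of an angle and real variables $x_i$ is feasible if it becomes so after the substitutions $x_i=\tan(\vartheta_i/2)$.

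The first lemma gives a periodic function that appears to increase for ever. Hiding extrema by means of Iter is an idea of [8, 11].

**Lemma 1.** *There is a feasible function $\ell(\tau,\xi)$ on $(\mathbb R/2\pi\mathbb Z)\times\mathbb R^2$ with the following property. If $a\ge0$ and $|\nabla_\xi(\xi_1^6+\xi_2^6+a\ell)|\le1$, then either $\tau$ yields a solution, or*
$$a\,\partial_\tau\ell\ge a-O(1),$$
*with a constant independent of $a$.*

*Proof.* Put $c_v=4L(v,v^2)$, $R=8L^3$ and $w_v=\rho(|\xi-c_v|^2)$. The line through two of the points $c_v$ is at distance at least $2$ from all the others. Let $\Pi_v$ be the product of the $w_u$ over active $u>v$.

We define $P(t,\xi)$ for $0\le t\le T=2L+3$ in stages of unit length. In the stage beginning at $t_0$ write $s=\rho(t-t_0)$. In the first three stages $P$ equals

$$s\rho(|\xi|^2-R^2),\qquad \rho(|\xi|^2-(1-s)R^2),\qquad w_0\prod_{u>0\text{ active}}(1-s+sw_u).$$

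Two stages follow for each $v=0,\dots,L-1$. If $v$ is inactive, $P$ does not change. If $v$ is active, its well is moved and then erased:

$$P=\rho(|\xi-c|^2)\Pi_v\ \text{ with }c=(1-s)c_v+sc_{S(v)};\qquad P=(s+(1-s)w_{S(v)})\Pi_v.$$

Thus $P$ goes from $0$ to $1$, and $P_t=0$ at the ends of the stages. At any point at most one $w_u$ differs from $1$, and $u$ is found by rounding.

We claim that for $|\xi|\le R$, except in the erasing stage of a solution $v$,

$$P_t\le O(|\nabla_\xi P|^{1/2}).\tag{1}$$

In the first and third stages $P_t\le0$. In the second, $P_t=O(\rho')$ and $\rho'\le6|\xi|$, so $\rho'^2\le3|\nabla_\xi P|$.

In a moving stage $P_t=0$ unless $|\xi-c|<1$. There
$$\nabla_\xi P=\alpha(\xi-c)+\beta(\xi-c_{S(v)}),\qquad P_t=-\alpha\langle\xi-c,\dot c\rangle,$$
with $\alpha,\beta\ge0$. If $P_t>0$, then also $\langle\xi-c_{S(v)},\dot c\rangle<0$, whence $P_t\le-\langle\nabla_\xi P,\dot c\rangle$.

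In an erasing stage with $S(v)$ active, put $w=w_{S(v)}$. Where $w<1$ we have $P=sw+(1-s)w^2$ and $P_t=\dot s\,w(1-w)$. Since $w(1-w)\le|\nabla w|$, we get $|\nabla_\xi P|\ge w|\nabla w|\ge(w(1-w))^2$. This proves (1).

Set $\ell(-\tau,\xi)=4\pi P(T\tau/2\pi,\xi)-2\tau$ for $0\le\tau\le2\pi$. This function is periodic and feasible. For $|\xi|\ge R$ it is radially nondecreasing. The hypothesis therefore forces $|\xi|<R$ and $a|\nabla_\xi P|=O(1)$. By (1), $a\,\partial_\tau\ell\ge2a-O(\sqrt a)\ge a-O(1)$. ∎

We shall work in two settings at once. In the *odd* setting the variables are an angle $\theta$ and two vectors $x_+,x_-$ of equal dimension, and

$$[\psi](\theta,x_+,x_-)=\psi(\theta,x_+,x_-)-\psi(\theta+\pi,x_-,x_+).$$

In the *definite* setting there are no variables with subscript $-$, and $[\psi]=\psi$.

**Lemma 2.** *In each setting there is a hard function*
$$\varphi=\Big[\sum_i c_ix_{+i}^6+\psi\Big]\tag{2}$$
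*of a fixed number of variables, with moderate $c_i>0$ and feasible $\psi$.*

*Proof.* In the definite setting take $\xi_1^6+\xi_2^6+a\ell(\theta,\xi)$ with $a$ large.

In the odd setting we use rapid oscillation to prescribe the signs of derivatives, as in convex integration [18]. Place the Tucker grid, of step $h$, on $[-1,1]^2$, and regard the labels as vectors $\pm e_1,\pm e_2$. Interpolate them at a point $p$ by giving the vertex $v$ the weight $\prod_i(1-\rho(|p_i-v_i|/h))$. The resulting map $G$ is odd on the boundary. A point with $\|G\|_1<1$ yields a solution. Exchanging the labels $\pm2$ if necessary, assume $G_2(0)\ge0$.

The curve $\gamma(\theta)=(2\rho(\cos\theta+\frac12)-1,\ 2\rho(\sin\theta+\frac12)-1)$ lies on the boundary, and $\gamma(\theta+\pi)=-\gamma(\theta)$. Put $g(\theta,y)=G((1-\rho(y))\gamma(\theta))$ for $y\ge0$, and extend by $g(\theta+\pi,-y)=-g(\theta,y)$. Then $g$ has a Lipschitz derivative, and $yg_2\ge0$ for $|y|\ge1$.

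Let $x_\pm=(\alpha_\pm,\xi_\pm)$, where $\alpha_\pm\in\mathbb R$ and $\xi_\pm$ consists of four planar vectors $\xi_\pm^{i,\sigma}$ with $i=1,2$ and $\sigma=\pm1$. Put
$$t_1=\theta,\quad t_2=\alpha_++\alpha_-,\quad y=\alpha_+-\alpha_-,\quad f_i=\rho(2-\alpha_+^2)\rho(2-\alpha_-^2)\,g_i(\theta,y).$$
For a large integer $k$ define

$$\psi=k^2\sum_{i,\sigma}\max(\sigma f_i,0)^2\,\ell(\sigma k^2t_i,\xi_+^{i,\sigma}),\qquad \varphi=\Big[k^3\alpha_+^6+\sum_{j=1}^8\xi_{+j}^6+\psi\Big].$$

Suppose that $|\nabla\varphi|\le1$ and that no first argument of $\ell$ yields a solution. Write $\partial_1=\partial_\theta$ and $\partial_2=\frac12(\partial_{\alpha_+}+\partial_{\alpha_-})$. The involution defining $[\,\cdot\,]$ commutes with $\partial_i$ and reverses the sign of $f_i$. Lemma 1, applied to both halves of $[\psi]$, gives

$$\sigma\,\partial_i[\psi]\ge2k^4f_i^2-O(k^2)\quad\text{whenever }\sigma=\pm1,\ \sigma f_i\ge0.\tag{3}$$

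The field $\partial_{\alpha_+}-\partial_{\alpha_-}$ annihilates $t_1$ and $t_2$. It gives $k^3(\alpha_+^5+\alpha_-^5)=O(k^2)$, so $|t_2|\le1$. If $|y|\ge1$, then (3) with $\sigma=\operatorname{sign}y$ gives $\sigma\partial_2\varphi\ge3k^3/16-O(k^2)>1$, which is impossible. Hence $|\alpha_\pm|\le1$ and $f_i=g_i$. Now (3) gives $g_i^2=O(1/k)$ for $i=1,2$, and we obtain a solution. ∎

A *program* on a torus is a sequence of polynomially many functions, each of size $O(1)$. The first ones, the inputs, are $\cos\vartheta_i$ and $\sin\vartheta_i$. Each later one is a polynomial of degree at most two in its predecessors. By induction their gradients are also $O(1)$. The next lemma is a $C^1$ analogue of the approximation theorem in [8, Appendix E].

**Lemma 3.** *For feasible $\psi$ and moderate $\varepsilon$, one can construct a program whose last function $\tilde\psi$ satisfies $|\nabla\tilde\psi-\nabla\psi|\le\varepsilon$.*

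*Proof.* We have $\rho(1-t)=1-\rho(t)$ and $\rho'(t)\le\min(\frac32,6t)$ on $[0,1]$. On $[\frac14,\frac34]$ the map $\rho$ multiplies the distance from $\frac12$ by at least $\frac{11}8$. On $[0,\frac14]$ its $j$-th iterate is at most $(3/4)^{2^j}$.

Let $N=2^l$ and $h=\pi/N$. For each of the boundedly many binary vectors $b$, consider the grid with walls $\sin(N\vartheta_i+b_i\pi/2)=0$. Let $U_b$ be the set where all these sines have modulus at least $\frac12$. The doubling formulas compute $\sin2^j(\vartheta_i+b_ih/2)$ for $0\le j\le l$. On $U_b$ these numbers have modulus at least $1/(2N)$, and their signs identify the cell. By polynomially many iterations of $\rho$, a program computes the signs on $U_b$ with any prescribed moderate $C^1$ error.

On the cell with centre $\vartheta^0$ use the approximation $\psi(\vartheta^0)+\sum_i\partial_i\psi(\vartheta^0)\sin(\vartheta_i-\vartheta_i^0)$. It is a linear combination of $1$ and the inputs. A Boolean circuit computes its coefficients to within $h^2$ from the signs. Replace the Boolean operations by $1-a$ and $aa'$. We obtain a program for a function $T_b$ such that $T_b-\psi=O(h^2)$ and $\nabla(T_b-\psi)=O(h)$ on $U_b$. On the whole torus $\|T_b-\psi\|_{C^1}\le2^p$, where $p\ge l$ is polynomial in $l$ and the input size.

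Let $\chi$ be an iterate of $\rho$ whose order exceeds $\log_2p$ by a suitable bounded amount. Then $\chi,\chi'\le2^{-4p}$ on $[0,\frac14]$, and $\chi'=O(p)$ everywhere. The functions $\omega_b=\prod_i\chi(\sin^2(N\vartheta_i+b_i\pi/2))$ sum to $1$. Put $\tilde\psi=\sum_b\omega_bT_b$. Both on and off $U_b$, the gradient of $\omega_b(T_b-\psi)$ is $O(ph)$. A polynomially large $l$ therefore suffices. ∎

**Lemma 4.** *In each setting there is a hard function $P=[P_0]$ of $\theta$ and $\eta=(\eta_+,\eta_-)$, where $P_0$ is a polynomial of degree six in $\eta$, plus $\cos\theta$ and $\sin\theta$ times cubic polynomials in $\eta_+$. Moreover,*
$$DP\ge|\eta|^6/O(1)-O(1)\tag{4}$$
*for a diagonal linear vector field $D$ with positive entries on $\eta_+$ and negative entries on $\eta_-$.*

*Proof.* By Lemma 3 we may replace $\psi$ in (2) by the last function of a program $y_j=g_j$, $1\le j\le r$. For the two inputs belonging to a coordinate $x_i$ of $x_+$ or $x_-$, put $a_j=1+x_i^2$. Then $a_jg_j$ is $1-x_i^2$ or $2x_i$. For all other $j$ put $a_j=1$. Regard $y=y_+$ as independent variables, let $\eta_\pm=(x_\pm,y_\pm)$, and set

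$$E_j=a_j(y_j-g_j)+\kappa y_j^3,\qquad P_0=\sum_ic_ix_{+i}^6+y_r+M\sum_jE_j^2.$$

Here $\kappa$ is small, and then $M$ is large. The terms of degree six are positive multiples of $x_{+i}^6$, $y_j^6$, $x_i^2y_j^4$ and $x_i^4y_j^2$. Hence (4) holds for $D=(x_+/4,\,y_+,\,-x_-/4,\,-y_-)$.

Suppose $|\nabla P|\le\kappa$. We estimate $y_+$; the argument for $y_-$ is the same. The matrix $J=\partial E/\partial y$ is triangular with $J_{jj}\ge a_j$. The vector $\mu=2ME$ satisfies $J^T\mu=O(1)$.

Let $\bar y_j=y_j$ if $|y_j|\ge2$, and $\bar y_j=0$ otherwise. For an input, $|g_j|\le1$, so $E_j(J\bar y)_j\ge3\kappa^2\bar y_j^6$. For the other indices $E_j(J\bar y)_j=3\kappa^2y_j^6+O(1+|y|^5)$. The sum of these products is $\langle J^T\mu,\bar y\rangle/2M=O(|y|)$. Thus $y=O_\kappa(1)$, uniformly in $x$ and $M$. Back substitution gives $\mu=O_\kappa(1)$, so $|E|\le\kappa$ for large $M$.

Since $y_j+\kappa y_j^3/a_j=g_j+E_j/a_j$, forward induction shows that $y$ is within $O(\kappa)$ of the true values of the program. Back substitution now gives $a_j\mu_j=O(1)$. As $\nabla_xE_j=O(a_j)$, the $x$-equations give $x=O(1)$.

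Consequently the Lagrange equations for the constraints $a_j(y_j-g_j)=0$ hold at the true values up to $O(\kappa)$. By the chain rule $\nabla\varphi=O(\kappa)$. ∎

A *model of size $N$* is a function

$$\Phi(\theta,w)=\big[\tfrac14|w_+|^4+c_3(w)+c_2(w)+c_1(\theta,w)\big],\qquad w_\pm\in\mathbb R^N.$$

Here $c_j$ is a form of degree $j$ in $w$, the form $c_3$ contains no cube of a single variable, and $c_1$ is affine in $(\cos\theta,\sin\theta)$.

Its *double* $\hat\Phi$ has additional variables $w'_\pm\in\mathbb R^N$ and is obtained by three changes inside the bracket. Replace $|w_+|^2$ by $|w_+|^2+|w_+'|^2$. In each monomial of $c_3$ choose two factors $w_b,w_e$ with the same sign subscript, and replace their product by $w_bw_e+w_b'w_e'$. Finally, add $C|w_+'|^2$ with $C$ large.

**Lemma 5.** *In each setting, for every sufficiently large polynomial size, there are a model $\Phi$ and a moderate $\gamma$ such that any point with*
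$$|\nabla_w\Phi|\le\gamma(1+|w|)^3,\qquad|\partial_\theta\Phi|\le\gamma(1+|w|)^4\tag{5}$$
*yields a solution. The same holds for $\hat\Phi$, with $(w,w')$ in place of $w$.*

*Proof.* Introduce variables $U_\pm,V_\pm,X_\pm$ standing for the first three tensor powers of $\eta_\pm$. Split each monomial of $P_0$ into its $+$ part and its $-$ part. Write a part of degree $1,\dots,6$ as a monomial of type $U,V,X,VV,VX,XX$, respectively. This gives a polynomial $\tilde P_0$ of degree at most three. Its cubic monomials involve both signs and have type $VVU$, $VVV$ or $VXU$. Only its linear terms depend on $\theta$.

Put $A_\pm=V_\pm-U_\pm\otimes U_\pm$ and $B_\pm=X_\pm-V_\pm\otimes U_\pm$. For small $\sigma$, and then small $\delta$, let

$$\Psi=\Big[\tilde P_0+\sigma\Big(\frac{|A_+|^2}{4\delta^4}+\frac{|B_+|^2}{2\delta^2}+\frac{(|V_+|^2+\delta^2|X_+|^2)^2}4+\frac{|U_+|^2|X_+|^2}2\Big)\Big].$$

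Expanding the squares shows that, up to an additive constant, $\delta^8\Psi/\sigma$ is a model in the variables $w_\pm=(\delta U_\pm,\delta^2V_\pm,\delta^3X_\pm)$.

Suppose $|\nabla\Psi|\le\delta$. Differentiate along the field with components $\pm(U_\pm,2V_\pm,3X_\pm)$. Using $|U|^2\le2|A|+2|V|$ and $|X|\le|B|+|V||U|$, we obtain

$$\delta^{-2}(|A|^2+|B|^2)+|V|^4\le O_\sigma(1+|A|+|B|^2+|V|^3+|V|^2|A|).$$

Hence all variables are $O_\sigma(1)$, and $A,B=O_\sigma(\delta)$. Now vary $\theta$ and $U$ freely, and vary $V,X$ so that $A,B$ stay fixed. At $\eta=U$ this gives

$$\nabla\big(P+[\tfrac34\sigma|\eta_+|^8]\big)=O_\sigma(\delta).$$

The added term has nonnegative derivative along $D$. By (4), $\eta=O(1)$ independently of $\sigma$. Thus $\nabla P=O(\sigma)+O_\sigma(\delta)$, and the model is hard.

To increase the size, add coordinates $w_{\pm j}$ and add $w_{+j}^2$ to $c_2$. Their equations force them to be small, so hardness is preserved.

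Finally, assume (5) for $\Phi$ or $\hat\Phi$, with $\gamma\le\frac14$. Differentiating along the field that is the identity on the $+$ variables and minus the identity on the $-$ variables shows that all variables are $O(1)$, independently of $C$. For the double, differentiating along $(w'_+,-w'_-)$ then gives $(2C-O(1))|w'|\le O(\gamma)$. In both cases $\nabla\Phi=O(\gamma)$. ∎

Fix $N$ large enough for both settings, and put $m=6N$. From now on $\zeta=(\cos\frac\theta2,\sin\frac\theta2)$, and $\zeta^\perp$ is $\zeta$ rotated through $\pi/2$.

**Lemma 6.** *There is a quartic form $Q$ that is hard on the unit sphere of $\mathbb R^m$.*

*Proof.* Take the double of a definite model of size $N$, and write $X_j=w_j\zeta+w_j'\zeta^\perp\in\mathbb R^2$. Then $w_j=\langle\zeta,X_j\rangle$ and $w_bw_e+w_b'w_e'=\langle X_b,X_e\rangle$. The functions $1,\cos\theta,\sin\theta$ are quadratic forms in $\zeta$. Therefore
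$$\hat\Phi=\tfrac14|X|^4+H(\zeta,X),$$
where $H$ is a quartic form whose monomials all involve both arguments. The part of $H$ that is linear in $\zeta$ vanishes when only one $X_j$ is nonzero.

Use planar variables $z_J$, where $J=(i,j)$ with $i=0,1,2$ and $1\le j\le N$. They form three cyclically ordered blocks $z^i$. Put $a_J=i+\tau j$, with $\tau$ small. Define a symmetric matrix by $A_{JJ'}=(a_J+a_{J'})/2$ within a block, and $A_{JJ'}=a_J$ when $J'$ lies in the block following that of $J$. With $\delta=\tau^2$ and $(\beta_0,\beta_1,\beta_2)=(1,1,-2)$, set

$$Q=\tfrac14\sum_{J,J'}A_{JJ'}|z_J|^2|z_{J'}|^2+R,\qquad R=\sum_{i,j}\beta_iH(\delta z_{(i,j)},z^{i+1}).$$

Take a $\delta^5$-eigenvector. Normalize it so that its longest component $z_J=\zeta$, with $J=(i,j)$, has length $1$. Writing $b_I=\sum_{I'}A_{II'}|z_{I'}|^2$, we have for every $I$

$$(b_I-\lambda)z_I+\nabla_IR=O(\delta^5).\tag{6}$$

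Let $U_k=|z^k|^2$. Up to $O(\tau)$, the values of $b_I$ on the three blocks are $2U_2$, $U_1+U_2$ and $2U_0+U_1+2U_2$. Comparing (6) for each pair of blocks gives
$$U_0^2U_2,\qquad U_1U_2^2,\qquad U_0U_1(U_1-U_2)\ =O(\tau).$$
So every product of two different $U_k$ is $O(\tau^{1/4})$. As $U_i\ge1$, it follows that $U_{i\pm1}=O(\tau^{1/4})$.

Put $X=z^{i+1}$ and $r=\delta+|X|$, and let $v$ collect all components other than $\zeta$ and $X$. In block $i-1$ we have $|b_I-b_J|\ge\frac12$. For $I=(i,j')$ we have $b_I-b_J=\tau(j'-j)(U_i/2+U_{i+1})$. Also $\lambda=b_J+O(\delta)$.

Setting $v=0$ changes $\nabla R$ by $O(\delta|v|)$. At $v=0$ the stated properties of $H$ give $R=\beta_iH(\delta\zeta,X)$ and $\nabla_vR=O(\delta|X|^3)$. Therefore (6) yields
$$v=O(\tau r^3),\qquad\lambda=b_J+O(\delta r^3).$$

In block $i+1$ we have $b_I-b_J=\beta_i|X|^2+O(\tau r^2)$. The equations for this block and the tangential equation for $\zeta$ become

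$$|X|^2X+\nabla_XH(\delta\zeta,X)=O(\tau r^3),\qquad\partial_\theta H(\delta\zeta,X)=O(\tau r^4).$$

Passing to the rotating coordinates $(w,w')$ changes the $\theta$-derivative by at most $|X|$ times the norm of the $X$-gradient. So $X/\delta$ satisfies (5) for $\hat\Phi$. ∎

We shall use an elementary remark. A quadratic form in a tensor becomes an explicit sum of squares after a large multiple of the squared norm is added, by diagonal dominance. Thus, up to an additive constant on the sphere, $Q$ is a sum of polynomially many squares of quadratic forms. Likewise, on a product of spheres, a form of bidegree $(2,4)$ is up to a constant a sum of squares of forms of bidegree $(1,2)$.

**Lemma 7.** *Let $\nu=Km+1$, with $K$ polynomially bounded and sufficiently large. There is a function $h_2(a)+h_3(\zeta,a)$ that is hard on $S^1\times S^{\nu-1}$, where $h_2$ is a quadratic form and $h_3$ has bidegree $(1,3)$. For one coordinate $a_*$, its restriction to the sphere $\{\zeta=(0,1),\ a_*=0\}$ is also hard.*

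*Proof.* Take a definite model of size $m$. On $S^1\times S^m$, with coordinates $(\zeta;a_*,w)$, consider

$$Q_1=\tfrac14|w|^4+\tau Q(w)+\tau^2a_*c_3(w)+\tau^4a_*^2c_2(w)+\tau^6a_*^3c_1(\theta,w).$$

For small $\tau$ this is hard with tolerance $\tau^{10}$. Indeed, if $|w|\ge\frac12$, differentiation along rotations of $w$ shows that $w$ is an $O(\tau)$-eigenvector of $Q$. Otherwise normalize $a_*=1$. The eigenvalue is then $\partial Q_1/\partial a_*+O(\tau^{10})=O(\tau^2(\tau^2+|w|)^3)$, and $w/\tau^2$ satisfies (5). The restriction of $Q_1$ to $a_*=0$ is $\frac14+\tau Q$, which is hard too.

Divide $a$ into blocks $a^1,\dots,a^K$. The first is $(a_*,w)$ and the others have dimension $m$. Put $Q_k=Q$ for $k>1$. Write $Q_k=\sum_iR_{ki}^2+\text{const}$, with $R_{ki}(\zeta,a^k)$ of bidegree $(1,2)$. For each $k$ choose distinct coordinates $t_{ki}\ne a_*$ whose block numbers $k'(k,i)$ are all greater than $k$, or all smaller than $k$. This is possible for large $K$. With $\delta$ small, set

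$$h_2=\sum_kk|a^k|^2,\qquad h_3=\delta\sum_{k,i}\sqrt{|k-k'|}\;t_{ki}R_{ki}.$$

At a point where the gradient is at most $\delta^3$, let $a^k$ be the longest block. The Lagrange multiplier is $2k+O(\delta)$, so all other blocks are $O(\delta)$. The equation for $t_{ki}$ then gives
$$\sqrt{|k-k'|}\;t_{ki}=\pm\tfrac\delta2R_{ki}+O(\delta^2),$$
with a sign independent of $i$. Hence the derivative along any rotation of $a^k$ or $\zeta$ equals $\pm\delta^2/4$ times that of $Q_k$, up to $O(\delta^3)$. We obtain a point where the gradient of $Q_k$ is $O(\delta)$. The same calculation applies to the restriction. ∎

We now construct the cubic form. Its variables are

$$Z=\begin{pmatrix}z_1&z_2\\z_2&-z_1\end{pmatrix},\qquad Y\in\mathbb R^{\nu\times2},\qquad W\in\mathbb R^{m\times2},$$

with $|Z|^2=z_1^2+z_2^2$ and Frobenius norms on $Y$ and $W$. Their number is even. Denote the columns of $Y$ by $u,v$, its rows by $Y_i$, and its top $2\times2$ block by $Y_0$. Denote the second column of $W$ by $\omega$. Put

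$$p_0=\tfrac12\operatorname{tr}(YZY^T),\qquad g=u_3|v|^2-v_3\langle u,v\rangle.$$

The eigenvector equations for $p_0$ are $YZ=\lambda Y$ and $(\frac12(|u|^2-|v|^2),\langle u,v\rangle)=\lambda(z_1,z_2)$. Their solutions on the unit sphere in $(Z,Y)$ form the sets

$$\Gamma=\{Y=0\},\qquad\Sigma=\{Z=0,\ Y^TY=I/2\},$$
$$\pm M,\quad\text{where } M=\{Z=(2\zeta\zeta^T-I)/\sqrt3,\ Y=\sqrt{2/3}\,a\zeta^T:\ |a|=|\zeta|=1\}.$$

The form $g$ vanishes on $M$ and equals $u_3/2$ on $\Sigma$. Let $\Sigma_0$ be the sphere in $\Sigma$ given by $u=e_3/\sqrt2$.

Two facts will be needed.

(a) By Łojasiewicz's inequality [19], a nonnegative polynomial $R$ having zeros on a sphere satisfies there $\operatorname{dist}(z,R^{-1}(0))\le CR(z)^c$, with $c>0$. Our $R$ will be the squared residual of a system that is invariant under orthogonal transformations of the rows of $W$ and of the rows of $Y$ after the third. Such transformations reduce us to five nonzero rows of $Y$ and two of $W$. Hence $C$ and $c$ are absolute. Below, $c$ denotes absolute positive exponents.

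(b) Let $p$ be invariant under a group of rotations. Suppose that the gradient of $p+\kappa h$ is at most $\varepsilon$ at a point within distance $r$ of a point $z'$ of an orbit. Differentiating along the generators of the group shows that the gradient of $h$ on that orbit is $O(r+\varepsilon/\kappa)$ at $z'$. We use this for the orbits $\pm M$, $\Sigma$ and $\pm\Sigma_0$. On them every unit tangent vector comes from a bounded generator, and a nearby point $z'$ is readily computed.

**Lemma 8.** *There is a cubic form $h(Z,Y)$, of degree at least two in $Y$, with the following property. Put $\tilde g=g+s^3h$, where $s$ is small, and let $\kappa$ be small in terms of $s$. Then any unit $O(\kappa^4)$-eigenvector of $p_0+\kappa\tilde g$ with $|\lambda|\ge\kappa^2$ yields a solution.*

*Proof.* In Lemma 7 number the coordinates so that $a_*=a_3$. On $M$ the monomials $a_ia_j$ and $\zeta_\alpha a_ia_ja_k$ are constant multiples of $Y_iZY_j^T$ and $Y_{i\alpha}\langle Y_j,Y_k\rangle$. This gives a cubic form $h$ equal to $h_2+h_3$ on $M$.

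On $\Sigma_0$ it equals a nonzero multiple of $h_3((0,1),\sqrt2v)$, plus a polynomial of degree at most two in $v$. The forms
$$(u_3v_i-u_iv_3)u_3,\qquad(u_3v_i-u_iv_3)v_j$$
vanish on $M$ and restrict to multiples of $v_i$ and $v_iv_j$ on $\Sigma_0$. By adding them we make $h|_{\Sigma_0}$ equal to the restriction in Lemma 7, up to a constant factor and an additive constant. Thus $h$ is hard on $M$ and $\Sigma_0$, and by oddness on their negatives.

By (a), the eigenvector lies within $O(\kappa^c)$ of $\Gamma$, $\pm M$ or $\Sigma$. Near $\Gamma$ the matrix $Z-\lambda I$ has bounded inverse. The $Y$-equation gives $Y=O(\kappa^4)$, and then the $Z$-equation gives $\lambda=O(\kappa^4)$, contrary to hypothesis.

The form $p_0$ is invariant under $\mathrm O(\nu)\times\mathrm{SO}(2)$. Near $\pm M$, fact (b) gives a point where the gradient of $s^3h$ on $\pm M$ is $O(\kappa^c)$. This yields a solution.

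Near $\Sigma$, it gives a point where the gradient of $u_3/2+s^3h$ on $\Sigma$ is $O(\kappa^c)$. Such a point is within $O(s^3)$ of $\pm\Sigma_0$. Apply (b) again, with the stabilizer of $e_3$ in $\mathrm O(\nu)$. We obtain a point where the gradient of $h$ on $\pm\Sigma_0$ is $O(s^3+\kappa^cs^{-3})$. This also yields a solution. ∎

The variables $W$ serve to make the circle $\Gamma$ degenerate. The next lemma shows that they create only one more pair of critical spheres. We identify $\Gamma$ with $\{|Z|=1,\ Y=0,\ W=0\}$, and put

$$q_0=p_0+g+\langle Y_0,W^TW\rangle,\qquad T=Z+\begin{pmatrix}0&-v_3\\-v_3&2u_3\end{pmatrix}.$$

**Lemma 9.** *If a unit vector $(Z,Y,W)$ satisfies*
$$\nabla_Zq_0=0,\qquad\nabla_Yq_0=0,\qquad\nabla_Wq_0\wedge W=0,\tag{7}$$
*then it lies in $\Gamma$ or in the set $\Theta$ given by*
$$u=te_3,\quad v=-te_2,\quad T=t\operatorname{diag}(-1,3),\quad W=(0,\omega),\quad|\omega|^2=3t^2,\quad t=\pm1/\sqrt6.$$

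*Proof.* Put $G=W^TW$. The first equation gives $Y^TY=r^2I$ with $r\ge0$. The second then reads
$$Y_0T=-G,\qquad Y_3T=-r^2e_1^T,\qquad Y_iT=0\quad(i>3).$$
If $r=0$, then $W=0$ and the point is in $\Gamma$. Let $r>0$. Note that $T$ is symmetric and $\operatorname{tr}T=2u_3$.

If $Ge_2=0$, then $YTe_2=0$, so $T=\operatorname{diag}(2u_3,0)$. The third row gives $2u_3^2=-r^2$, which is impossible. Hence $YT$ has rank two and $T$ is invertible. It follows that $Y_i=0$ for $i>3$. The vector $\beta=Y_3^T$ is nonzero, and
$$Y_0^TY_0+\beta\beta^T=r^2I.\tag{8}$$

The last equation of (7) says that $W(Y_0+Y_0^T)=\mu W$ for some $\mu$. If $W$ had rank two, then $Y_0+Y_0^T$, and therefore $Y_0^TY_0$, would be scalar. This contradicts (8). So $G=\gamma ee^T$ with $\gamma>0$ and $|e|=1$. Then $Y_0=e\alpha^T$, where $T\alpha=-\gamma e$.

By (8), $\alpha$ and $\beta$ are orthogonal and have length $r$. The $W$-equation gives $\alpha\parallel e$. Thus $\alpha$ is an eigenvector of $T$, and so is $\beta$. Since $T\beta=-r^2e_1$, we get $\beta\parallel e_1$ and $e=\pm e_2$. Now $T=\operatorname{diag}(-u_3,-\gamma/v_2)$ with $|u_3|=|v_2|=r$. Its trace gives $\gamma=-3u_3v_2$, whence $v_2=-u_3$ and $\gamma=3r^2$. Normalization gives $6r^2=1$. ∎

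*Proof of Theorem 1.* Take the double $\hat\Phi$ of an odd model of size $m/2$. Cut $W$ into $2\times2$ blocks $W_j$. For $Z=2\zeta\zeta^T-I$, that is, $(z_1,z_2)=(\cos\theta,\sin\theta)$, introduce the orthonormal coordinates

$$w_{+j}=\langle W_j\zeta,\zeta\rangle,\quad w'_{+j}=\langle W_j\zeta,\zeta^\perp\rangle,\quad w_{-j}=-\langle W_j\zeta^\perp,\zeta^\perp\rangle,\quad w'_{-j}=\langle W_j\zeta^\perp,\zeta\rangle.$$

The map $(Z,W)\mapsto(-Z,-W)$ adds $\pi$ to $\theta$ and exchanges the subscripts $\pm$. Hence $\hat\Phi$ is an odd function of $(Z,W)$.

With $\Pi=(I+Z)/2$ we have $w_{+j}=\operatorname{tr}(W_j\Pi)$ and $w_{+b}w_{+e}+w'_{+b}w'_{+e}=\operatorname{tr}(W_b\Pi W_e^T)$. Similar formulas hold for the subscript $-$. So the terms of $\hat\Phi$ of degree $1$, $2$ or $3$ in $W$ have degree at most two in $Z$. Taking the odd part and homogenizing with $|Z|^2$, we obtain on $|Z|=1$

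$$\hat\Phi=\tfrac14\big(|W\zeta|^4-|W\zeta^\perp|^4\big)+H(Z,W),$$

where $H$ is a form of degree five, of degree at least two in $Z$. Write each monomial of $H$ as $z_\alpha A(Z,W)B(Z,W)$, where $A$ and $B$ are quadratic and $B$ is divisible by $z_1$ or $z_2$. Choose unit vectors $e_\alpha^\pm\in\mathbb R^2$ with $\langle Ze_\alpha^\pm,e_\alpha^\pm\rangle=\pm z_\alpha$. Also write $Q=\sum_iR_i^2+\text{const}$ on the sphere, with quadratic forms $R_i$.

Choose $s$ small, then $\kappa\le s^{13}$ small, and put $\delta=\kappa^8$. Define a $\nu\times2$ matrix $b(Z,W)$ of quadratic forms as follows.

1. Its first two rows form $W^TW$, and its third row is zero.
2. For each $i$ it has a row $sR_i(\omega)e_1^T$. We index $R_i$ by the number of this row.
3. For each monomial of $H$ it has the two rows $(s^3A\pm s^{-3}B)(\delta Z,W)\,(e_\alpha^\pm)^T$.
4. All remaining rows are zero.

The number of rows required does not depend on $s$ or $\kappa$, so $\nu$ and $h$ are fixed first. Set

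$$q=p_0(Z,Y)+\tilde g(\kappa Z,Y)+\langle Y,b(Z,W)\rangle,\qquad f(Z,Y,W)=q(Z/\kappa,\,Y,\,\kappa^2W).$$

We show that every $\delta^7$-eigenvector of the cubic form $f$ yields a solution. Pass to the arguments of $q$ and normalize $|(Z,Y,W)|=1$. With errors $O(\delta^6)$, the equations become

$$\nabla_Zq=\kappa^2\lambda Z,\qquad\nabla_Yq=\lambda Y,\qquad\nabla_Wq=\mu W,\quad\text{where }\mu=\kappa^{-4}\lambda.\tag{9}$$

Put $\delta_0=\delta s^{-3}\le\kappa^7$ and $r=|W|+\delta_0$. By construction,

$$b=O(r^2),\qquad\nabla_Zb=O(r^2),\qquad\nabla_Wb=O(r).\tag{10}$$

Suppose first that $|\lambda|\ge\kappa$. Then $W=O(\kappa^3)$, so $b$ and $\nabla_Zb$ are $O(\kappa^6)$. The vector $(\kappa Z,Y)$ has length between $\kappa/2$ and $1$. By (9) it satisfies the eigenvector equation for $p_0+\kappa\tilde g$, with eigenvalue $\kappa\lambda$ and error $O(\kappa^6)$. After normalization Lemma 8 applies.

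Now let $|\lambda|<\kappa$. Since $\nabla(q-q_0)=O(s)$, the system (7) holds up to $O(s)$. By (a) and Lemma 9, the point is within $O(s^c)$ of $\Theta$ or of $\Gamma$.

Near $\Theta$, the equation for a row of the second kind is $Y_iT+sR_i(\omega)e_1^T=O(s^3)$. Hence
$$u_i=-s(T^{-1})_{11}R_i(\omega)+O(s^3).$$
Both $|(T^{-1})_{11}|$ and $|\omega|$ are bounded away from zero. For a skew-symmetric matrix $\Omega$ of norm at most one, pair the last equation of (9) with $\Omega W$. The block $W^TW$ contributes nothing, so
$$s\sum_iu_i\langle\nabla R_i(\omega),\Omega\omega\rangle=O(s^3).$$
Therefore $\langle\nabla Q(\omega),\Omega\omega\rangle=O(s)$, and Lemma 6 gives a solution.

Near $\Gamma$, normalize $|Z|=1$. We have $Y,W=O(s^c)$. The $Y$-equation is $YZ+b=O(|Y|^2+\kappa|Y|+\delta^6)$. With $\epsilon=r^2+\kappa$ it gives
$$Y=-bZ^{-1}+O(\epsilon r^2).$$
Let $E=-\frac12\operatorname{tr}(bZ^{-1}b^T)$. This is the critical value of $p_0+\langle Y,b\rangle$ with respect to $Y$. By (10),

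$$\nabla_Wq=\nabla_WE+O(\epsilon r^3),\qquad\nabla_Zq=\nabla_ZE+O(\epsilon r^4).\tag{11}$$

We next bound $\mu$. The part of $E$ that does not involve $\delta$ is homogeneous of degree $-1$ in $Z$ and of degree $4$ in $W$. It is annihilated by $4\langle Z,\nabla_Z\rangle+\langle W,\nabla_W\rangle$. On the remaining terms this operator gives $O(\delta_0r^3)$. So (9) and (11) imply

$$\mu(4\kappa^6+|W|^2)=O(\epsilon r^4+\delta_0r^3)=O(\epsilon|W|^4+\kappa^7r^3).$$

Thus $\mu=O(\epsilon r^2)$. Returning to (9) and (11), we find

$$\nabla_WE=O(\epsilon r^3),\qquad\partial_\theta E=O(\epsilon r^4).\tag{12}$$

It remains to compute $E$ on $|Z|=1$, where $Z^{-1}=Z$. For $G=W^TW$ we have $\operatorname{tr}(GZG)=\operatorname{tr}G\cdot\operatorname{tr}(GZ)$, because $Z$ is traceless. The first two rows therefore contribute $-\frac12(|W\zeta|^4-|W\zeta^\perp|^4)$. Each pair of rows of the third kind contributes $-2z_\alpha(AB)(\delta Z,W)$. Hence

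$$E=-2\delta^4\hat\Phi(\theta,W/\delta)-\tfrac12s^2z_1\sum_iR_i(\omega)^2.$$

Since $W=O(s^c)$ and $\kappa\le s^{13}$, we have $\epsilon r^j=O(s^c)(\delta+|W|)^j$ for $j=3,4$. By (12), the point $(\theta,W/\delta)$ satisfies (5) for $\hat\Phi$; the passage to rotating coordinates is as in Lemma 6. Lemma 5 gives a solution. Thus $f$ is hard, and Theorem 1 is proved. ∎

*Proof of Theorem 2.* This is the problem $E_3$ for $f=\frac13\sum_i(Bz)_i^3$. Conversely, the identity
$$24abc=(a+b+c)^3+(a-b-c)^3+(b-a-c)^3+(c-a-b)^3$$
writes any rational cubic form in this way, with four rational rows of $B$ for each monomial. The coefficient of the monomial is absorbed into $a$. ∎

We end with a comparison. The method of successive approximations suggested at the end of [1] is intended for convex sets, and on convex polytopes finding a stationary point lies in CLS [8]. By Theorem 1, unless PPA ∩ PLS = CLS, the equation $Fz=\lambda z$ on a sphere cannot be reduced to that problem, even for a quadratic potential operator $F$. Under the same assumption it cannot be reduced to Brouwer's fixed point problem, nor from even to odd dimension. These are worst-case statements at exponentially small tolerance, and nothing is asserted about random tensors.
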